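\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}
\allowdisplaybreaks

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\MT}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cp}{Cap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
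\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Price of a Prescribed Tree\\ in Multi-Scale Vector Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction trees quantize data by pruning a family of nested partitions that is given in advance, whereas $k$-means optimizes over all partitions. We determine the cost of this restriction. We construct a random partition tree of the unit ball of $\R^D$ which, for every distribution, can be pruned to $N$ cells with expected distortion at most $(1+\eps)\Psi$ times the optimal $k$-means distortion, up to a rapidly vanishing additive term, where
\[
\Psi=\frac{1-N^{-2/D}}{(N/k)^{2/D}-1}.
\]
We prove that no tree, deterministic or random, achieves the factor $(1-\eps)\Psi$. Both results are uniform in $k$, $N$ and $D$ in the range $A(\eps)\le N/k\le e^{D/\eps}$. In particular, $k^{\alpha/(\alpha-1)+o(1)}$ cells are necessary and sufficient to come within a factor $\alpha>1$ of $k$-means in all dimensions. The optimal factor is attained from samples by the usual thresholding algorithm. On a $d$-dimensional manifold, the same tree has the optimal rate $N^{-2/d}$, with a constant that does not depend on $D$. The proofs use Gaussian channel simulation, filtering, and rearrangement on the sphere.
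\end{abstract}

\section{Introduction}

Replacing high-dimensional data by a few code vectors is a basic task in signal processing and machine learning. Its benchmark is $k$-means, which selects the best of all partitions into $k$ cells. This is a non-convex problem, to be solved again for every data set and every $k$. Building on tree estimators for regression \cite{binev} and on geometric multi-resolution analysis \cite{lima}, Cecini, De Vito and Rosasco \cite{cdr} proposed an alternative called reconstruction trees. A tree of nested partitions is given, and the data are used only to decide where to stop refining and to compute centers of mass. One pass from coarse to fine then yields quantizers of all sizes.

The guarantees in \cite{cdr} assume that the tree fits the distribution: the diameter of every cell must be bounded by a power of its mass. For data on a manifold, the tree is built from the geodesic distance, and so from the object that one is trying to learn. This leaves open the question on which the value of the method depends.
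\begin{quote}
\emph{If the tree is chosen with no knowledge of the data, how close to $k$-means can its prunings be, and which tree should be chosen?}
\end{quote}

We answer this question with matching upper and lower bounds, including the leading constant. The best factor by which $N$ cells of a prescribed tree can compete with $k$ optimal centers, for all distributions in dimension $D$, is asymptotically
\begin{equation}\label{eq:Psi}
\Psi_D(k,N)=\frac{1-N^{-2/D}}{(N/k)^{2/D}-1}.
\end{equation}
This quantity is at most $\ln N/\ln(N/k)$ and tends to that value as $D\to\infty$. For example, $k^2$ cells give a factor $2+\eps$ in every dimension when $k$ is large, and no prescribed tree gives $2-\eps$. No regularity of the distribution is needed.

The optimal tree is random and has convex cells. It is designed so that, as a point $x$ descends the tree, the cells containing it spell out a Brownian motion with drift $x$. The number of cells into which a cluster breaks is then governed by the information in this path, and the distortion by the error made in estimating its drift. For the lower bound we show that, on a mixture of $k$ random spherical caps, no pruning of a fixed tree benefits from the clusters until $N$ passes the value dictated by \eqref{eq:Psi}.

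Section~\ref{sec:vq} formulates the problem. Section~\ref{sec:tree} constructs the tree and reviews earlier work. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, using lemmas that are collected in the Appendix.

\section{Prescribed trees \& distortion}\label{sec:vq}

Throughout, $\X$ is the closed unit ball of $\R^D$ and $\rho$ is an arbitrary Borel probability measure on $\X$. The distortions of a Borel set $I$, of a partition $\Lambda$ and of a map $P:\X\to\R^D$ are
\[
\Er_I=\min_{z}\int_I\norm{x-z}^2d\rho(x),\qquad
\Er[\Lambda]=\sum_{I\in\Lambda}\Er_I,\qquad
\Er[P]=\int_\X\norm{x-P(x)}^2d\rho(x).
\]
The first minimum is attained at the center of mass $c_I$ of $I$. The optimal $k$-means distortion is
\[
V_k(\rho)=\min_{S\subset\X,\ \sharp S\le k}\int_\X\dist(x,S)^2\,d\rho(x).
\]

\begin{definition}
A partition tree $\MT$ is a sequence $\Lambda_0=\{\X\},\Lambda_1,\Lambda_2,\dots$ of finite Borel partitions of $\X$, each refining the previous one. Its nodes of depth $j$ are the cells of $\Lambda_j$, and $I_j(x)$ is the one containing $x$. The children of $I\in\Lambda_j$ are the cells of $\Lambda_{j+1}$ contained in $I$. The tree is binary if no node has more than two children.
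\end{definition}

\begin{definition}
A subtree $\T$ is a finite set of nodes that contains the root and the parent of each of its other nodes. It induces a partition $\Pi(\T)$, in which points are grouped according to the deepest node of $\T$ containing them. We set
\[
\Er_N(\MT,\rho)=\min\{\Er[\Pi(\T)]\ :\ \T\text{ is a subtree of }\MT,\ \sharp\T\le N\}.
\]
\end{definition}

A \emph{prescribed tree} is a random partition tree whose law does not depend on $\rho$, with cell membership jointly measurable in the point and the randomness. Deterministic trees are a special case. We compare $\E\,\Er_N(\MT,\rho)$ with $V_k(\rho)$.

\begin{remark}[Outer leaves]\label{rem:outer}
In \cite{cdr} a subtree is associated with its outer leaves, the children of its nodes that do not belong to it. The outer leaves of $\T$ refine $\Pi(\T)$, and adding them to $\T$ gives a subtree that induces exactly their partition. For binary trees, the two conventions therefore agree up to a factor $3$ in $N$. Ours also makes sense when a cell has very many children.
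\end{remark}

\begin{remark}[An additive term is needed]\label{rem:add}
Two independent uniform points of $\X$ lie in the same cell of $\Lambda_N$ with positive probability. Hence, for every prescribed tree and every $N$, some distribution on two points has $V_2(\rho)=0$ and $\E\,\Er_N(\MT,\rho)>0$.
\end{remark}

\section{A universal partition tree}\label{sec:tree}

\subsection{The Poisson tree}

Fix $0<\kappa\le1/20$ and set
\[
t_0=0,\qquad t_j=(1+\kappa)^{j-1},\qquad \Delta_j=t_j-t_{j-1}\qquad (j\ge1).
\]
For each $j\ge1$, let $\Gamma_{j,1}<\Gamma_{j,2}<\dots$ be a Poisson process of unit rate on $(0,\infty)$, and let $W_{j,1},W_{j,2},\dots$ be standard Brownian paths in $\R^D$ of duration $\Delta_j$. All these objects are independent. Define
\begin{equation}\label{eq:h}
h_j(x)=\operatorname*{argmax}_{i\ge1}\ \big\{\ip{W_{j,i}(\Delta_j)}{x}-\ln\Gamma_{j,i}\big\},
\end{equation}
with ties resolved in favor of the smallest index.

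\begin{definition}
The Poisson tree $\MT_\kappa$ has as cells of depth $j$ the nonempty level sets of $(h_1,\dots,h_j)$ in $\X$.
\end{definition}

Almost surely $\norm{W_{j,i}(\Delta_j)}=O(\sqrt{\ln i})$ and $\Gamma_{j,i}\sim i$, so $h_j$ takes finitely many values on $\X$. Thus $\MT_\kappa$ is a partition tree, and its cells are convex. It depends only on the Gaussian endpoints of the paths; the paths themselves serve in the analysis. The parameter $\kappa$ will be chosen from the desired accuracy alone.

\subsection{Reconstruction from samples}\label{sec:algo}

The algorithm of \cite{cdr} needs bounded branching, which we obtain by hashing. Given the sample size $n$, let $J_n$ be the largest $j$ with $t_j\le n^2$, and let $L=\lceil2\log_2n\rceil$. Give each pair $(j,i)$ an independent uniform word of $L$ bits. The \emph{address} of $x$ is the concatenation of the words of $(j,h_j(x))$ for $j=1,\dots,J_n$. The binary tree $\MT_\kappa^{n}$ groups points, at depth $l$, by the first $l$ bits of their addresses. Its cells do not split beyond depth $J_nL=O(\ln^2n)$.

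For a node $I$ of $\MT^n_\kappa$, the gain $\gamma_I\ge0$ from splitting it is defined by
\[
\gamma_I^2=\Er_I-\sum_{I'\text{ child of }I}\Er_{I'}.
\]
Let $\wh\gamma_I$ and $\wh c_I$ be the gain and the center of mass for the empirical measure of $n$ independent samples from $\rho$, with $\wh c_I=0$ if $I$ contains no sample. For $\eta>0$, let $\wh\T_\eta$ be the smallest subtree containing all nodes with $\wh\gamma_I\ge\eta$. The reconstruction tree estimator $\wh P_\eta$ maps each outer leaf $I$ of $\wh\T_\eta$ to $\wh c_I$. We write $\wh N_\eta$ for the number of nodes of $\wh\T_\eta$ plus the number of its outer leaves. This is the estimator of \cite{cdr}, with the truncation depth set to $J_nL$.

\subsection{Comparison with related work}

\paragraph{Trees adapted to the distribution.}
The analyses in \cite{cdr,lima} impose conditions that link the tree to $\rho$. Random projection, PCA and $2$-means trees \cite{df,vkd} choose their splits from the data, and their errors are bounded in terms of an intrinsic dimension. Here the splits are independent of the data, and the benchmark is $V_k(\rho)$ for an arbitrary $\rho$.

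\paragraph{Grids and geometric hashing.}
Partitions fixed in advance are a standard tool in streaming algorithms, and this literature is the closest to our question. Keeping the heavy cells of nested grids gives clustering summaries of size exponential in $D$ \cite{fs}. Randomly shifted grids lose factors polynomial in $D$, which can be recovered by sampling data points \cite{bflsy}. For the $k$-center objective, consistent hashing covers $k$ balls of radius $r$ with $k\operatorname{poly}(D)e^{O(D/\beta)}$ cells of diameter $O(\beta r)$ \cite{czumaj,filtser}. Random projections to dimension $O(\ln k)$ approximately preserve the costs of all partitions of a data set into $k$ clusters \cite{mmr}. These results do not identify the optimal exponent or constant for the mean squared distortion. We know of no earlier determination of either.

\paragraph{Locality-sensitive hashing.}
Our dimension-free answer can be written $N/k=N^{1/\alpha}$, where $\alpha$ is a ratio of squared distances. The exponent $1/\alpha$ is also the optimal one for Euclidean locality-sensitive hashing \cite{ai,owz}. Those results concern pairs of points at two given distances. We have to count the cells occupied by whole clusters at all scales, and our lower bound must allow the pruning to depend on the data.

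\paragraph{Universal quantization and channel simulation.}
Dithered lattice quantizers are independent of the source and, with entropy coding, lose at most about half a bit per coordinate in high dimension \cite{ziv,zf}. This corresponds to a factor exponential in $D$ in the number of cells. Each map \eqref{eq:h} is the Poisson functional representation \cite{le} of a Gaussian channel, and its level sets form a max-stable tessellation \cite{dk}. Successive simulation of Gaussian channels has been used for progressive compression \cite{theis}. Our Lemma~\ref{lem:rank} is a form of the Poisson matching lemma of Li and Anantharam \cite{la}.

\paragraph{Other tools.}
Our code vectors modify the progressive mixture rule \cite{yb,catoni} so as to obtain the sharp dependence on $D$. Their analysis uses a pathwise form of Duncan's identity between information and filtering error \cite{duncan}. The lower bound uses the rearrangement inequality of Baernstein and Taylor \cite{bt}, which was applied to converse bounds in information theory in \cite{wbo}.

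\section{Main results}\label{sec:main}

The results are stated for positive integers $k,N,D$ in the range
\begin{equation}\label{eq:range}
A\le N/k\le e^{D/\eps},
\end{equation}
where $A$ depends only on $\eps\in(0,1)$. The upper restriction is mild: beyond it, $\Psi_D(k,N)<1/(e^{2/\eps}-1)$.

\begin{theorem}\label{thm:upper}
For every $\eps\in(0,1)$ there are $\kappa$ and $A$ such that, whenever \eqref{eq:range} holds, every distribution $\rho$ on $\X$ satisfies
\[
\E\,\Er_N(\MT_\kappa,\rho)\le(1+\eps)\,\Psi_D(k,N)\,\Big(V_k(\rho)+e^{-(N/k)^\kappa}\Big).
\]
With $\ln N/\ln(N/k)$ in place of $\Psi_D(k,N)$, the bound holds for all $N\ge Ak$ and all $D\ge1$.
\end{theorem}

The same tree serves all values of $k$ and $N$. The next theorem shows that it cannot be improved, even by a tree designed for one pair $(k,N)$.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is $A$ such that, whenever \eqref{eq:range} holds, every prescribed tree $\MT$ admits a distribution $\rho$ on $\X$ with
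\[
\E\,\Er_N(\MT,\rho)\ge(1-\eps)\max\Big\{\Psi_D(k,N)\,V_k(\rho),\ N^{-2/(D-1)}\Big\}.
\]
\end{theorem}

The second entry of the maximum shows that the loss occurs at an appreciable level of distortion, unlike the one in Remark~\ref{rem:add}.

To read the formula, write it as
\[
\Psi_D(k,N)=\Big(\frac kN\Big)^{2/D}\cdot\frac{1-N^{-2/D}}{1-(k/N)^{2/D}}.
\]
The first factor is the decrease in distortion that Zador's law \cite{gl} predicts in passing from $k$ to $N$ unconstrained centers. The second is the loss from not knowing where the clusters are. It equals $1$ for $k=1$, where $\Psi_D=N^{-2/D}$ is the Gaussian distortion-rate function. Letting $D\to\infty$ gives the following exponent.

\begin{corollary}\label{cor:exp}
Fix $\alpha,q>1$, let $N=\lceil k^q\rceil$, and consider the guarantee
\[
\E\,\Er_N(\MT,\rho)\le\alpha V_k(\rho)+1/N\qquad\text{for all }\rho.
\]
If $q>\alpha/(\alpha-1)$, a Poisson tree satisfies it for all large $k$ and all $D$. If $q<\alpha/(\alpha-1)$, then for all large $k$ and all sufficiently large $D$, no prescribed tree satisfies it.
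\end{corollary}

One can also ask how many cells are needed to match $k$-means. The equation $\Psi_D(k,N)=1$ gives $N^{2/D}=k^{2/D}\big(1+\sqrt{1-k^{-2/D}}\big)$. When $1\ll\ln k\ll D$, this means $\ln N\sim\sqrt{(D\ln k)/2}$. When $\ln k\gg D$, it means half an extra bit per coordinate.

The subtree in Theorem~\ref{thm:upper} depends on $\rho$. Thresholding finds an equally good one from samples.

\begin{theorem}\label{thm:sample}
For every $\eps\in(0,1)$ there are $\kappa$ and $A$ with the following property. Suppose that $n\ge\max\{A,N\}$ and $(\ln n)^A\le N/k\le e^{D/\eps}$. For any $\rho$ on $\X$, take
\[
\mathcal V\ge\Psi_D(k,N)\,V_k(\rho)+\frac Nn,\qquad \eta^2=\frac{\mathcal V\ln^5n}{N}.
\]
Then the reconstruction tree estimator on $\MT_\kappa^n$ satisfies
\[
\E\,\Er[\wh P_\eta]\le(1+\eps)\mathcal V,\qquad \E\,\wh N_\eta\le N,
\]
where the expectations are over the tree and the sample.
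\end{theorem}

Thus the one-parameter family $(\wh P_\eta)_{\eta>0}$, which is computed without knowing $k$ or $\rho$, traces the optimal trade-off. The theorem locates the appropriate threshold in terms of an upper bound on $V_k(\rho)$.

Theorems~\ref{thm:upper} and~\ref{thm:sample} follow from a stronger statement, which compares the tree with any codebook at each single point.

\begin{proposition}\label{prop:point}
For every $\eps\in(0,1)$ there are $\kappa$ and $A$ with the following property. Assume \eqref{eq:range}, let $S\subset\X$ have between $1$ and $k$ points, and let $e^{-(N/k)^\kappa}\le\delta\le1$. There are a random subtree $\T$ of $\MT_\kappa$ with at most $N$ nodes and a random map $P:\X\to\X$, constant on each part of $\Pi(\T)$, such that
\[
\E\norm{x-P(x)}^2\le(1+\eps)\,\Psi_D(k,N)\big(\dist(x,S)^2+\delta\big)\qquad\text{for every }x\in\X.
\]
The depth $j$ of every node of $\T$ satisfies $t_j\le A\delta^{-1}\ln N$.
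\end{proposition}

\subsection{The manifold setting}

For a density bounded above and below on a compact connected $d$-dimensional manifold, \cite{cdr} obtains the approximation error $(\ln N/N)^{2/d}$ by thresholding a tree built from the manifold. The Poisson tree needs no knowledge of the manifold or of its dimension.

\begin{theorem}\label{thm:manifold}
Let $\M\subset\X$ and $d,C_0>0$. Suppose that, for all $0<r\le R$, every $r$-separated subset of $\M$ has at most $C_0(R/r)^d$ points in any ball of radius $R$. Then every $\rho$ supported on $\M$ satisfies
\[
\E\,\Er_N(\MT_\kappa,\rho)\le C\,N^{-2/d}\qquad\text{for all }N\ge1,
\]
where $C$ depends only on $\kappa$, $d$ and $C_0$.
\end{theorem}

The hypothesis holds for compact smooth $d$-dimensional submanifolds and for Ahlfors $d$-regular sets. For bounded densities on such sets, the order $N^{-2/d}$ is optimal among all quantizers \cite{gl}. The constant involves neither $D$ nor $\rho$.

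\section{Proofs}\label{sec:proofs}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. Set
\[
\phi(u)=D(1-e^{-2u/D}),\qquad\psi(u)=D(e^{2u/D}-1).
\]
Then $\Psi_D(k,N)=\phi(\ln N)/\psi(\ln(N/k))$ and $\phi(u)\le2u\le\psi(u)$. For $0<u\le D/\kappa$ we also have $\phi(u)\ge cu$ and $\psi(u)\le Cu$. Since $u\psi'(u)/\psi(u)\le1+2u/D$,
\begin{equation}\label{eq:elastic}
\psi(\lambda u)\ge\lambda^{1+2/\eps}\,\psi(u)\qquad\text{for }0<\lambda\le1,\quad 0<u\le D/\eps.
\end{equation}

We describe subtrees by marking finitely many cells of positive depth. Given the marks, $\T$ consists of the root and of the marked cells whose ancestors of positive depth are all marked. Let $\tau=\tau(x)$ be the first $j\ge1$ for which $I_j(x)$ is not marked. Given vectors $z_I\in\X$, with the value $0$ at the root, the map
\begin{equation}\label{eq:P}
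P(x)=z_{I_{\tau-1}(x)}
\end{equation}
is constant on each part of $\Pi(\T)$.

\begin{proof}[Proof of Prop.~\ref{prop:point}]
Choose $\kappa\le\min\{\eps,1/20\}$ so small that
\begin{equation}\label{eq:kappa}
(1+6\kappa)(1-8\kappa)^{-1-2/\eps}\le1+\eps.
\end{equation}
Let $\theta=(1-8\kappa)\ln(N/k)$. Then $\theta\le D/\kappa$, and $\theta$ is as large as we wish if $A$ is large. Let $J$ be the largest $j$ with $t_j\le\psi(\theta)/\delta$, so that $J\le C(N/k)^\kappa$ and $t_J\le C\delta^{-1}\ln N$.

For every $y\in S$ and $1\le j\le J$, mark the families $\K_{j,\theta}(y)$ and $\K'_{j,j}(y)$ of Lemma~\ref{lem:few}. Since $(1+6\kappa)(1-8\kappa)\le1-2\kappa$,
\[
\sharp\T\le1+kJ\big(Ce^{(1+6\kappa)\theta}+(J+1)^4\big)\le1+Ck\big((N/k)^{1-\kappa}+(N/k)^{5\kappa}\big)\le N
\]
for large $A$. Define $P$ by \eqref{eq:P}, with the vectors of Lemma~\ref{lem:code}.

Fix $x$, and put $w=\dist(x,S)$ and $t^*=\psi(\theta)/(w^2+\delta)$. We first show that $x$ rarely leaves the subtree before time $t^*$. If $j\ge1$ and $t_j\le t^*$, then $j\le J$ and $t_jw^2\le\psi(\theta)\,t_j/t^*$. Both parts of Lemma~\ref{lem:few} apply at a point of $S$ nearest to $x$. Using $\min\{a,b\}\le a^{1/5}b^{4/5}$ and $\psi(\theta)\le C\theta$, and decreasing $c$, we get
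\begin{equation}\label{eq:exit}
\Prob[\tau=j]\le C\min\big\{e^{-c\theta},(t_jw^2)^{5/2}\big\}\le Ce^{-c\theta}\,(t_j/t^*)^2.
\end{equation}

Let $\Phi=\phi(\ln k+\theta)$. Lemma~\ref{lem:code} and the relation $t_{j+1}=(1+\kappa)t_j$, valid for $j\ge1$, give
\[
t^*\norm{x-P(x)}^2\le(1+\kappa)\Big[(1+4\kappa)\,\Phi\max\Big\{1,\frac{t^*}{t_\tau}\Big\}+\xi_{\tau-1}\frac{t^*}{t_\tau}\Big].
\]
The case $\tau=1$ is included by setting $\xi_0=1$, because $\norm x\le1=t_1$. By \eqref{eq:exit},
\[
\E\max\Big\{1,\frac{t^*}{t_\tau}\Big\}\le1+Ce^{-c\theta}\sum_{j\ge1:\,t_j\le t^*}\frac{t_j}{t^*}\le1+Ce^{-c\theta}.
\]
The fourth moments of the $\xi_j$ are at most $C$, so H\"older's inequality and \eqref{eq:exit} give
\[
\E\Big[\xi_{\tau-1}\frac{t^*}{t_\tau}\Big]\le C\sum_{j\ge1}\frac{t^*}{t_j}\,\Prob[\tau=j]^{3/4}
\le C\sum_{t_j\le t^*}\Big(\frac{t_j}{t^*}\Big)^{1/2}+C\sum_{t_j>t^*}\frac{t^*}{t_j}\le C.
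\]
As $\Phi\ge c\theta$, for large $A$ we obtain
\[
\E\norm{x-P(x)}^2\le(1+6\kappa)\frac{\Phi}{\psi(\theta)}(w^2+\delta).
\]
The claim follows from $\Phi\le\phi(\ln N)$, \eqref{eq:elastic} and \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Apply Proposition~\ref{prop:point} to an optimal codebook, integrate over $x$, and use $\Er[\Pi(\T)]\le\Er[P]$. For the last assertion, view $\R^D$ as a subspace of $\R^{D'}$, with $D'$ so large that \eqref{eq:range} holds. By \eqref{eq:h}, the Poisson tree in dimension $D'$ restricts to the Poisson tree in dimension $D$. The value of $V_k(\rho)$ is unchanged, and $\Psi_{D'}(k,N)\le\ln N/\ln(N/k)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Here $\theta=\ln(N/k)$. We fix $\eps$ and let $\theta\to\infty$, which forces $D\ge\eps\theta\to\infty$. The symbols $o(1)$ and $o_P(1)$, the latter denoting convergence in probability, are uniform in $k$, $D$, the tree, and the block $F$ below. We use the uniform measure $\sigma$ on the unit sphere $\Sp$ and the caps $\Cp(u,v)$, of measure $G(v)$, from Lemma~\ref{lem:cap}. Recall that $p=(D-1)/2$.

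\smallskip\noindent\emph{A) The distribution.}
Let $M=\lceil\theta N\rceil$ and define $v\in(0,1)$ by $G(v)=1/M$. Lemma~\ref{lem:cap} gives $v^p\ge1/M$. Hence $p(1-v)\le p\ln(1/v)\le\ln M$, and the same lemma gives $v^p=O(\sqrt{\ln M}/M)$. Therefore $p\ln(1/v)=(1-o(1))\ln M$. By concavity of $s\mapsto1-e^{-s}$, and because $(\ln\theta)/p\to0$,
\begin{equation}\label{eq:v}
1-v\ge(1-o(1))(1-N^{-2/D}),\qquad v\ge(1-o(1))N^{-2/(D-1)}.
\end{equation}
Set
\[
g=e^{2\theta/D}-1,\qquad b=\Big(1+\frac\eps2\Big)\frac{gv}{1-v}.
\]
Assume for now that $b<1$. Let $\mu_u$ be the uniform distribution on $\Cp(u,b)$, let $U_1,\dots,U_k$ be independent with law $\sigma$, and put $\rho=\frac1k\sum_i\mu_{U_i}$. Every point of $\Cp(u,b)$ is within $\sqrt b$ of $\sqrt{1-b}\,u$, so $V_k(\rho)\le b$.

\smallskip\noindent\emph{B) A small set receives its mass from many clusters.}
Fix a Borel set $F\subset\Sp$ with $\sigma(F)=1/M$. Let $U\sim\sigma$ and, given $U$, let $X\sim\mu_U$. The density of $(U,X)$ with respect to $\sigma\otimes\sigma$ is a bounded nondecreasing function of $\ip UX$. In particular the pair is exchangeable and $\E\mu_U(F)=1/M$. By Markov's inequality,
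\[
E=\Big\{u:\mu_u(F)>\frac k{\theta M}\Big\}\qquad\text{satisfies}\qquad\sigma(E)\le\frac\theta k.
\]
We claim that
\begin{equation}\label{eq:claim}
\Prob[U\in E,\ X\in F]=o(1/M).
\end{equation}
Let $v_1=v(\theta M/k)^{1/p}$. Since $\theta/D$ is bounded, $v_1=v\big(1+(1+o(1))g\big)$. For large $\theta$ this is less than $v+b(1-v)<1$, and Lemma~\ref{lem:cap} gives $G(v_1)\ge G(v)(v_1/v)^p=\theta/k$. By Proposition~\ref{prop:bt}, it suffices to show, for a fixed pole $u$, that
\begin{equation}\label{eq:caps}
\Prob\big[U\in\Cp(u,v_1)\ \big|\ X\in\Cp(u,v)\big]=o(1).
\end{equation}
Under this conditioning, $X$ is uniform on $\Cp(u,v)$ and, given $X$, the point $U$ is uniform on $\Cp(X,b)$. Applying Lemma~\ref{lem:cap} twice,
\[
\ip Uu=\sqrt{(1-b')(1-v')}+\sqrt{b'v'}\,\zeta,
\]
where $1-v'/v$, $1-b'/b$ and $\zeta^2$ are nonnegative and have expectations $O(1/D)$. For $\lambda=\theta^{-1/2}$,
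\begin{align*}
1-\ip Uu^2&\ge v'+b'(1-v')-2\sqrt{b'(1-v')v'}\,|\zeta|-v'\zeta^2\\
&\ge v'-(1+\lambda^{-1})v\zeta^2+(1-\lambda)b'(1-v)\\
&=v\Big(1+\big(1+\tfrac\eps2-o_P(1)\big)g\Big).
\end{align*}
The last step uses $g\ge2\theta/D$. With probability $1-o(1)$ the result exceeds $v_1$. This proves \eqref{eq:caps} and \eqref{eq:claim}.

\smallskip\noindent\emph{C) The distortion of a small set.}
Let $\nu$ be the restriction to $F$ of $\frac1k\sum_{i:U_i\notin E}\mu_{U_i}$. As measures, $\nu\le\rho$ and $\E\nu\le\sigma$. Moreover,
\begin{equation}\label{eq:diag}
\frac1k\,\E\big[\mu_U(F)^2\,\mathbf 1_{U\notin E}\big]\le\frac1{\theta M^2}.
\end{equation}
By \eqref{eq:claim} and \eqref{eq:diag}, $M\nu(F)$ has mean $1-o(1)$ and variance at most $1/\theta$. Hence $M\nu(F)=1+o_P(1)$.

On the sphere, the kernel $K(x,y)=(v-\frac12\norm{x-y}^2)_+$ takes values in $[0,v]$ and is nondecreasing in $\ip xy$. Take two independent uniform points of $\Cp(u,v)$. By Lemma~\ref{lem:cap}, their projections on $u^\perp$ have squared distance $(2+o_P(1))v$. Proposition~\ref{prop:bt} therefore gives $\iint_{F\times F}K\,d\sigma\,d\sigma=o(v/M^2)$. Separating pairs of distinct clusters from pairs of equal ones, and using \eqref{eq:diag} for the latter,
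\[
\E\iint K\,d\nu\,d\nu\le\iint_{F\times F}K\,d\sigma\,d\sigma+\frac v{\theta M^2}=o(v/M^2).
\]
Since $\nu\le\rho$, whenever $\nu(F)>0$ we have
\[
\Er_F\ge\frac1{2\nu(F)}\iint\norm{x-y}^2d\nu\,d\nu\ge v\,\nu(F)-\frac1{\nu(F)}\iint K\,d\nu\,d\nu=(1+o_P(1))\frac vM.
\]
As $\Er_F\ge0$, it follows that
\begin{equation}\label{eq:block}
\E\,(v/M-\Er_F)_+=o(v/M).
\end{equation}
If instead $b\ge1$, take $\rho=\sigma$ and let $\nu$ be its restriction to $F$. Then $V_k(\rho)\le1\le b$, and the same computation gives \eqref{eq:block}.

\smallskip\noindent\emph{D) All prunings at once.}
Fix a deterministic tree. List the cells of $\Lambda_N$ so that every node of depth at most $N$ is a union of consecutive cells, and order the points within each cell by their first coordinate. Ties have $\sigma$-measure zero. We can thus cut $\Sp$ into $M$ consecutive blocks of measure $1/M$, which do not depend on $\rho$.

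A subtree $\T$ with at most $N$ nodes has depth less than $N$. Its nodes are intervals in this order, with at most $2N$ endpoints in total. Hence all but $2N$ blocks lie within a single part of $\Pi(\T)$. Refining a partition does not increase its distortion, so
\[
\Er_N(\MT,\rho)\ge(M-2N)\frac vM-\sum_{\text{blocks }F}\Big(\frac vM-\Er_F\Big)_+ .
\]
By \eqref{eq:block}, the mean of the right-hand side over $\rho$ is $(1-o(1))v$. For a prescribed tree, Fubini's theorem now provides a fixed $\rho$ with $V_k(\rho)\le b$ and $\E\,\Er_N(\MT,\rho)\ge(1-o(1))v$. Finally, by \eqref{eq:v},
\[
v=\frac{(1-v)\,b}{(1+\eps/2)\,g}\ge\frac{1-o(1)}{1+\eps/2}\,\Psi_D(k,N)\,V_k(\rho).
\]
Together with the second bound in \eqref{eq:v}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:exp}]
As $k\to\infty$, $\ln N/\ln(N/k)\to q/(q-1)$, and this limit is less than $\alpha$ exactly when $q>\alpha/(\alpha-1)$. The first claim follows from Theorem~\ref{thm:upper} with small $\eps$. For the second, choose $\eps$ small, then $k$ large, then $D$ large. Theorem~\ref{thm:lower} gives $\E\,\Er_N(\MT,\rho)\ge\max\{\alpha'V_k(\rho),1/2\}$ for a fixed $\alpha'>\alpha$. This exceeds $\alpha V_k(\rho)+1/N$ once $\alpha/\alpha'+2/N<1$.
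\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:sample}]
Let $N_0=\lfloor N/\ln^7n\rfloor$. For large $A$, we may apply Proposition~\ref{prop:point} with accuracy $\eps/4$, budget $N_0$, an optimal codebook and $\delta=1/n$. This fixes $\kappa$ and gives a subtree $\T$ of $\MT_\kappa$ of depth at most $J_n$, with vectors $z_I$ as in \eqref{eq:P}.

A node of $\T$ of depth $j$ has an address of $jL$ bits. The prefixes of these addresses form a subtree $\T'$ of $\MT^n_\kappa$, with
\[
\sharp\T'\le N_0L\le CN/\ln^6n.
\]
The part of $\Pi(\T')$ containing $x$ determines which nodes $I\in\T$ have an address that is a prefix of the address of $x$. Assign to that part the vector $z_I$ of a deepest such node. A node that does not contain $x$ passes this test with probability at most $2^{-L}$, so the assigned vector equals $P(x)$ except with probability $N_02^{-L}\le1/n$. Hence $\Er'=\Er[\Pi(\T')]$ satisfies
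\begin{equation}\label{eq:Eprime}
\E\,\Er'\le\Big(1+\frac\eps4\Big)\Psi_D(k,N_0)\Big(V_k(\rho)+\frac1n\Big)+\frac4n\le\Big(1+\frac\eps2\Big)\mathcal V .
\end{equation}
The last step holds for large $A$. It uses \eqref{eq:elastic} with $\ln(N_0/k)\ge(1-8/A)\ln(N/k)$, together with $\Psi_D(k,N_0)\le\ln n$ and $N\ge(\ln n)^A$.

The tree $\MT_\kappa^n$ has at most $e^{C\ln^2n}$ nodes up to depth $J_nL$. By Proposition~\ref{prop:cdr} and a union bound, there is an event $\Omega$ of probability at least $1-n^{-2}$ on which all nodes satisfy
\[
|\wh\gamma_I-\gamma_I|\le\zeta,\qquad\rho(I)\norm{\wh c_I-c_I}^2\le\zeta^2,\qquad\text{where }\zeta^2=\frac{C\ln^2n}n .
\]
Since $\eta^2\ge(\ln^5n)/n$, we have $\zeta\le\eta/2$ for large $A$.

The outer leaves of any subtree $\mathcal S$ have distortion $\Er_\X-\sum_{I\in\mathcal S}\gamma_I^2$. With Remark~\ref{rem:outer}, this gives
\begin{equation}\label{eq:tail}
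\sum_{I\notin\T'}\gamma_I^2\le\Er_\X-\sum_{I\in\T'}\gamma_I^2\le\Er'.
\end{equation}
On $\Omega$, at most $\sharp\T'+4\Er'/\eta^2$ nodes therefore have $\wh\gamma_I\ge\eta$. Counting their ancestors and the outer leaves,
\begin{equation}\label{eq:count}
\E\big[\wh N_\eta\mathbf 1_\Omega\big]\le C\ln^2n\,\Big(\frac N{\ln^6n}+\frac{\mathcal V}{\eta^2}\Big)\le\frac{CN}{\ln^3n}.
\end{equation}
Also on $\Omega$, every node outside $\wh\T_\eta$ has $\gamma_I\le3\eta/2$. So \eqref{eq:tail} gives
\[
\Er[\wh P_\eta]=\Er_\X-\sum_{I\in\wh\T_\eta}\gamma_I^2+\sum_{I\text{ outer leaf}}\rho(I)\norm{\wh c_I-c_I}^2
\le\Er'+\tfrac94\eta^2\,\sharp\T'+\zeta^2\wh N_\eta .
\]
By \eqref{eq:count} and $N/n\le\mathcal V$, the last two terms contribute at most $C\mathcal V/\ln n$ in expectation. Outside $\Omega$ we have $\Er[\wh P_\eta]\le4$ and $\wh N_\eta\le Cn\ln^2n$, because a node with $\wh\gamma_I>0$ contains a sample. Both claims now follow from \eqref{eq:Eprime} and \eqref{eq:count} for large $A$.
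\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:manifold}]
Here constants may also depend on $d$ and $C_0$. By an $r$-net we mean a maximal $r$-separated subset of $\M$. Let $Y^x$ be the path in \eqref{eq:Y}.

For $j\ge1$, let $z_{I_j(x)}$ be the point of a fixed $t_j^{-1/2}$-net that is nearest to $Y^x(t_j)/t_j$. Fix $x\in\M$, and write $Y^x(t_j)/t_j=x+t_j^{-1/2}Z$ with $Z$ standard normal. Let $y_0$ be a net point within $t_j^{-1/2}$ of $x$. A net point $y$ with $\sqrt{t_j}\norm{y-y_0}=R\ge4$ can be selected only if the component of $Z$ along $y-y_0$ is at least $R/2-1\ge R/4$. This has probability at most $e^{-R^2/32}$, and at most $C_0R^d$ net points lie within $Rt_j^{-1/2}$ of $y_0$. Summing over dyadic ranges of $R$, the variables $\xi_j=t_j\norm{x-z_{I_j(x)}}^2$ satisfy $\E\xi_j^{10}\le C$. Set $\xi_0=1$.

Fix $J\ge1$. For $j=J-l$ with $0\le l<J$, define $w_j\le1$ by $t_jw_j^2=(1+\kappa)^{-l/2}$, so that $w_j^{-2}=t_J(1+\kappa)^{-l/2}$. Mark $\K'_{j,3l+1}(y)$ for every $y$ in a $w_j$-net. By Lemma~\ref{lem:few},
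\[
\sharp\T\le1+C_0\,t_J^{d/2}\sum_{l\ge0}(3l+2)^4(1+\kappa)^{-ld/4}\le Ct_J^{d/2},\qquad
\Prob[\tau=J-l]\le C(1+\kappa)^{-5l/4}.
\]
For the map \eqref{eq:P}, H\"older's inequality gives
\[
\E\norm{x-P(x)}^2\le C\sum_{j=1}^{J+1}\frac{\Prob[\tau=j]^{9/10}}{t_j}\le\frac C{t_J}\Big(1+\sum_{l\ge0}(1+\kappa)^{-l/8}\Big)\le\frac C{t_J}.
\]
Integrate over $x$, and take the largest $J$ for which the bound on $\sharp\T$ is at most $N$. If there is none, $N$ is bounded and the root alone suffices.
\end{proof}

\section{Conclusions}

We have identified what is lost by fixing a multi-scale family of partitions before seeing the data. The loss relative to $k$-means is given by \eqref{eq:Psi} and stays bounded as the dimension grows. It is attained by one random tree and, from samples, by thresholding a binary version of that tree.

The results concern distortion and the number of cells. We have not optimized $A(\eps)$ or bounded the cost of evaluating \eqref{eq:h}, and it would be useful to attain the same trade-off with a tree that can be evaluated in nearly linear time. The sharp constant also remains to be found when $D$ or $N/k$ is bounded.

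\appendix

\section{Further proofs}

\subsection{Paths and ranks}

Fix a level $j$, and let $\W$ be Wiener measure on paths of duration $\Delta=\Delta_j$. By the Cameron--Martin formula, Brownian motion with drift $x$ has the density
\[
f_x(W)=\exp\big(\ip x{W(\Delta)}-\Delta\norm x^2/2\big)
\]
with respect to $\W$. Let $f>0$ be any probability density with respect to $\W$. The numbers $\Gamma_{j,i}/f(W_{j,i})$ form a Poisson process of unit rate, so the indices $i$ can be listed in increasing order of these numbers. The position of an index in this list is its \emph{$f$-rank}. By \eqref{eq:h}, $h_j(x)$ is the index of $f_x$-rank one.

\begin{lemma}\label{lem:rank}
Fix $x$ and $f$. Let $W=W_{j,h_j(x)}$, let $r$ be the $f$-rank of $h_j(x)$, and let $\ell=f_x(W)/f(W)$. Then $W$ has density $f_x$ and $\E[r/\ell]\le2$. If $f=f_y$ and $s=\Delta\norm{x-y}^2$, then
\[
\E[r-1]\le C\sqrt s\,e^s,\qquad\text{and}\qquad\Prob[r-1\ge q]\le Cs^{q/2}\quad\text{for }s\le1,\ q=1,\dots,5.
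\]
\end{lemma}

\begin{proof}
We follow \cite{la}. By the mapping theorem, the pairs $(\Gamma_{j,i}/f_x(W_{j,i}),W_{j,i})$ form a Poisson process of intensity $da\otimes f_x\,d\W$. Its first point $(T,W)$ has independent coordinates, with $T$ standard exponential and $W$ of density $f_x$. Given this point, the others form a Poisson process of the same intensity on $\{a>T\}$.

Another point $(a,W')$ precedes $(T,W)$ in the $f$-order exactly when $a<T\ell f(W')/f_x(W')$. So, given $(T,W)$, the variable $r-1$ is Poisson with mean $T\beta$, where
\[
\beta=\int(\ell f-f_x)_+\,d\W\le\min\Big\{\ell,\ |\ell-1|+\int(f-f_x)_+\,d\W\Big\}.
\]
Integrating out $T$ shows that, given $W$, it is geometric with mean $\beta$. Thus $\Prob[r-1\ge q\mid W]\le\beta^q$ and $\E[r/\ell]\le1+\E[1/\ell]=2$.

If $f=f_y$, then $\ln\ell$ is normal with mean $s/2$ and variance $s$, so $\E\beta\le\E\ell=e^s$. Also $\int(f-f_x)_+d\W\le\sqrt s$ by Pinsker's inequality. Hence $\E\beta^q\le Cs^{q/2}$ for $s\le1$ and $q\le5$. The stated bounds follow.
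\end{proof}

Let $Y^x$ be the continuous path whose increments on $[t_{j-1},t_j]$ are those of $W_{j,h_j(x)}$. Since the levels are independent, Lemma~\ref{lem:rank} shows that, for each fixed $x$,
\begin{equation}\label{eq:Y}
Y^x(t)=tx+B(t),\qquad B\text{ a standard Brownian motion in }\R^D.
\end{equation}
All points in a cell of depth $j$ have the same path on $[0,t_j]$.

\subsection{The information in a path}

For a path $Y$, let $\mathcal L_t(x')=\exp(\ip{x'}{Y(t)}-t\norm{x'}^2/2)$ be the likelihood of the drift $x'$.

\begin{lemma}\label{lem:info}
Let $Y$ be a Brownian motion with drift $x$, let $\pi=\mathcal N(y,b\,\mathrm{Id})$ with $b>0$, and let $\iota=\ln\big(\mathcal L_t(x)/\int \mathcal L_t\,d\pi\big)$. Then
\[
\E\iota=\frac D2\ln(1+tb)+\frac{t(\norm{x-y}^2-Db)}{2(1+tb)},\qquad
\E\exp\big(\kappa(\iota-(1+\kappa)\E\iota)\big)\le1.
\]
\end{lemma}

\begin{proof}
Write $Y(t)=tx+\sqrt tZ$, $\mu=\sqrt t(x-y)$ and $a=tb/(1+tb)$. Comparing the two normal densities of $Y(t)$ gives
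\[
\iota=\frac D2\ln(1+tb)+\frac{1-a}2\norm{\mu+Z}^2-\frac12\norm Z^2.
\]
This yields the mean, and $\iota-\E\iota=(1-a)\ip\mu Z+\frac a2(D-\norm Z^2)$. A Gaussian integral gives
\[
\ln\E e^{\kappa(\iota-\E\iota)}=\frac D2\big(\kappa a-\ln(1+\kappa a)\big)+\frac{\kappa^2(1-a)^2\norm\mu^2}{2(1+\kappa a)}
\le\kappa^2\Big(\frac{Da^2}4+\frac{(1-a)\norm\mu^2}2\Big).
\]
The last bracket is at most $\frac D2(-\ln(1-a)-a)+\frac{1-a}2\norm\mu^2=\E\iota$.
\end{proof}

\subsection{The cells occupied by a cluster}

The first part of the next lemma gives the sharp number of cells. The second controls the rare event that a point is separated from a nearby center at a coarse scale, where the resulting error is large.

\begin{lemma}\label{lem:few}
Fix $y\in\X$ and $j\ge1$. There are random families of cells of depth $j$, not depending on $x$, with the following properties, where $w=\norm{x-y}$.
\begin{enumerate}[a)]
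\item For $1\le\theta\le D/\kappa$, the family $\K_{j,\theta}(y)$ has at most $Ce^{(1+6\kappa)\theta}$ cells, and
\[
\Prob[I_j(x)\notin\K_{j,\theta}(y)]\le Ce^{-c\theta}\qquad\text{for every $x\in\X$ with }t_jw^2\le\psi(\theta).
\]
\item For an integer $m\ge1$, the family $\K'_{j,m}(y)$ has at most $(m+1)^4$ cells, and
\[
\Prob[I_j(x)\notin\K'_{j,m}(y)]\le C(t_jw^2)^{5/2}+C(1+\kappa)^{-m/2}\,\mathbf 1_{m<j}\qquad\text{for every }x\in\X.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le i\le j$, set $s_i=\Delta_iw^2$ and $a_i=(1+\kappa)^{(i-j)/2}$. Then $s_i\le a_i^2\,t_jw^2$ and $\sum_i\sqrt{a_i}\le C$.

We begin with b). Encode a cell by the sequence $(r_1,\dots,r_j)$ of the $f_y$-ranks of its labels. Keep the cells with $r_i=1$ for all $i\le j-m$ and $\sum_i(r_i-1)\le4$. There are at most $\binom{m+4}4\le(m+1)^4$ of them. We may assume $t_jw^2\le1$. The ranks of $I_j(x)$ are independent, so Lemma~\ref{lem:rank} gives
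\[
\Prob\Big[\sum_i(r_i-1)\ge5\Big]\le\sum_{q_1+\dots+q_j=5}\ \prod_{i:\,q_i>0}\Prob[r_i-1\ge q_i]\le C\Big(\sum_i\sqrt{s_i}\Big)^5\le C(t_jw^2)^{5/2}.
\]
If $m<j$, the probability that $r_i>1$ for some $i\le j-m$ is at most $C\sum_{i\le j-m}a_i\le C(1+\kappa)^{-m/2}$.

For a), choose $m$, depending only on $\kappa$, such that $(1+\kappa)^{-m}\psi(\theta)\le\kappa\theta/4$. This is possible because $\psi(\theta)\le C\theta$. Let $j_0=\max\{j-m,0\}$, and call a level $i\le j$ early if $i\le j_0$ and late otherwise. At early levels we use $f_y$-ranks. For late levels, let $\pi=\mathcal N(y,b\,\mathrm{Id})$ with $b=\psi(\theta)/(Dt_j)$. If the paths $W_{j_0+1},\dots,W_{i-1}$ have been selected, rank the indices of level $i$ using the predictive density
\[
f^{(i)}(W)=\frac{\int f_{x'}(W)\prod_{j_0<l<i}f_{x'}(W_l)\,d\pi(x')}{\int\prod_{j_0<l<i}f_{x'}(W_l)\,d\pi(x')}.
\]
Each $f_{x'}$ here refers to the duration of its argument. The density $f^{(i)}$ depends only on the parent cell and on earlier levels. By induction, the sequence of ranks again determines the cell.

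Define costs $Q_i(1)=1$ and $Q_i(r)=r^{1+\kappa}/a_i$ for $r\ge2$. Then
\[
\sum_{r_1,\dots,r_j}\prod_i\frac1{Q_i(r_i)}\le\prod_i\Big(1+\frac{a_i}\kappa\Big)\le C,
\]
so at most $CR$ cells have total cost $\prod_iQ_i(r_i)\le R$. It remains to show that the cost of $I_j(x)$ is at most $Ce^{(1+6\kappa)\theta}$, except with probability $Ce^{-c\theta}$.

At an early level, $Q_i(r)^{1/2}\le1+2a_i^{-1/2}(r-1)$. Lemma~\ref{lem:rank} and $s_i\le C\theta a_i^2$ give
\[
\E\,Q_i(r_i)^{1/2}\le1+Ca_i^{-1/2}\sqrt{s_i}\,e^{s_i}\le\exp\big(s_i+C\sqrt{\theta a_i}\big).
\]
The early ranks are independent and $\sum_{i\le j_0}s_i=t_{j_0}w^2\le\kappa\theta/4$. By Markov's inequality, the product of the early costs exceeds $e^{\kappa\theta}$ with probability at most $\exp(-\kappa\theta/4+C\sqrt\theta)\le Ce^{-c\theta}$.

At the late levels, let $\ell_i=f_x(W_i)/f^{(i)}(W_i)$, where $W_i$ is the path selected by $x$. Applying Lemma~\ref{lem:rank} conditionally, level by level, gives $\E\prod_{i>j_0}(r_i/\ell_i)\le2^m$. The product $\prod_{i>j_0}\ell_i$ telescopes to $e^\iota$, where $\iota$ is as in Lemma~\ref{lem:info} for a path of duration $t_j-t_{j_0}$. Since $w^2\le Db$, we have $\E\iota\le\frac D2\ln(1+t_jb)=\theta$. Hence
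\[
\Prob[\iota>(1+2\kappa)\theta]\le e^{-\kappa^2\theta},\qquad
\Prob\Big[\prod_{i>j_0}r_i>e^{\iota+\kappa\theta}\Big]\le2^me^{-\kappa\theta}.
\]
Outside these two events, the product of the late costs is at most $Ce^{(1+\kappa)(1+3\kappa)\theta}$. Since $(1+\kappa)(1+3\kappa)+\kappa\le1+6\kappa$, the proof is complete.
\end{proof}

\subsection{Code vectors}

\begin{lemma}\label{lem:code}
Let $S\subset\X$ have between $1$ and $k$ points, let $\theta>0$, and set $\Phi=\phi(\ln k+\theta)$. One can assign a vector $z_I\in\X$ to every cell of positive depth so that, for every $x\in\X$ and $j\ge1$,
\[
t_j\norm{x-z_{I_j(x)}}^2\le(1+4\kappa)\,\Phi\max\Big\{1,\frac{t_j\dist(x,S)^2}{\psi(\theta)}\Big\}+\xi_j,
\]
where $\xi_j\ge0$ satisfies $\Prob[\xi_j>\lambda]\le Ce^{-c\lambda}$ for all $\lambda\ge0$.
\end{lemma}

\begin{proof}
Write $Z\preceq Z'$ if $\Prob[Z>Z'+\lambda]\le Ce^{-c\lambda}$ for all $\lambda\ge0$. This holds whenever $\E e^{c(Z-Z')}\le1$. A bounded number of such relations can be added or chained, and each can be multiplied by a number in $[0,C]$.

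Let $t=t_j$, $H=\ln k+\theta$, $b=\psi(\theta)/(Dt)$ and $Y=Y^x$. Let $\bar\pi$ be the uniform mixture of the laws $\mathcal N(y,b\,\mathrm{Id})$, $y\in S$, and let
\[
m(s)=\frac{\int x'\mathcal L_s(x')\,d\bar\pi(x')}{\int \mathcal L_s(x')\,d\bar\pi(x')}
\]
be the posterior mean at time $s$. Define $a>0$ by $(a+t)/a=e^{2H/D}$, so that $Dt/(a+t)=\Phi$. The function $\omega(s)=\frac{a(a+t)}{t(a+s)^2}$ is a probability density on $[0,t]$. Set
\[
z=\int_0^t\omega(s)\,\frac{(a+s)\,m(s)+Y(t)-Y(s)}{a+t}\,ds .
\]
This vector depends on $x$ only through $I_j(x)$. Let $z_{I_j(x)}$ be its projection on $\X$, which is at least as close to $x$. Let $\chi\ge1$ denote the maximum in the statement.

We first bound the filtering error $\mathsf e(s)=m(s)-x$. By \eqref{eq:Y},
\[
R_s=\frac{\int \mathcal L_s\,d\bar\pi}{\mathcal L_s(x)}=\int\exp\Big(\ip{x'-x}{B(s)}-\frac s2\norm{x'-x}^2\Big)d\bar\pi(x')
\]
satisfies $dR_s=R_s\ip{\mathsf e(s)}{dB(s)}$. It\^o's formula gives
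\[
\frac12\int_0^t\norm{\mathsf e}^2ds=-\ln R_t+\int_0^t\ip{\mathsf e}{dB}.
\]
The exponential supermartingale with parameter $\kappa$ gives $\int_0^t\ip{\mathsf e}{dB}\preceq\frac\kappa2\int_0^t\norm{\mathsf e}^2ds$. Keeping only the component of $\bar\pi$ centered at a point of $S$ nearest to $x$, we get $-\ln R_t\le\ln k+\iota$, with $\iota$ as in Lemma~\ref{lem:info}. By that lemma, $\iota\preceq(1+\kappa)\E\iota$ and
\[
2\,\E\iota\le2\theta+(\chi-1)\psi(\theta)e^{-2\theta/D}=2\theta+(\chi-1)\phi(\theta).
\]
As $\phi(\theta)\le\Phi$, these bounds give
\begin{equation}\label{eq:filter}
\int_0^t\norm{\mathsf e}^2ds\preceq\frac{1+\kappa}{1-\kappa}\big(2H+(\chi-1)\Phi\big).
\end{equation}

Now let $\mathsf g(s)=(a+s)\mathsf e(s)+B(t)-B(s)$. Then $z-x=(a+t)^{-1}\int_0^t\omega\,\mathsf g\,ds$, and by convexity
\begin{equation}\label{eq:convex}
t\norm{z-x}^2\le\frac t{(a+t)^2}\int_0^t\omega\norm{\mathsf g}^2ds .
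\end{equation}
Given the path up to time $s$, the vector $\mathsf g(s)$ is normal with mean $(a+s)\mathsf e(s)$ and covariance $(t-s)\,\mathrm{Id}$. For $Z\sim\mathcal N(\mu,v\,\mathrm{Id})$, $\lambda\ge0$ and $2\lambda v<1$, a Gaussian integral gives
$\ln\E e^{\lambda\norm Z^2}\le\lambda(\norm\mu^2+Dv)/(1-2\lambda v)$.
Taking $\lambda=\kappa/(2t)$, we find that
\[
T(s)=\frac1t\Big(\norm{\mathsf g(s)}^2-\frac{(a+s)^2\norm{\mathsf e(s)}^2+D(t-s)}{1-\kappa}\Big)
\]
satisfies $\E e^{\kappa T(s)/2}\le1$. By Jensen's inequality the same bound holds for $\int_0^t\omega T\,ds$, so this integral is $\preceq0$. Multiply it by $t^2/(a+t)^2\le1$, and use \eqref{eq:convex} together with
\[
D\int_0^t\frac{t-s}{(a+s)^2}\,ds=\frac{Dt}a-2H\ge0.
\]
Combining the result with \eqref{eq:filter},
\begin{align*}
t\norm{z-x}^2&\preceq\frac1{1-\kappa}\cdot\frac a{a+t}\Big(\int_0^t\norm{\mathsf e}^2ds+\frac{Dt}a-2H\Big)\\
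&\preceq\frac{1+\kappa}{(1-\kappa)^2}\cdot\frac a{a+t}\Big((\chi-1)\Phi+\frac{Dt}a\Big)\le(1+4\kappa)\,\chi\,\Phi .\qedhere
\end{align*}
\end{proof}

\subsection{Spherical caps}

Let $D\ge3$ and $p=(D-1)/2$, and let $\sigma$ be the uniform probability measure on the unit sphere $\Sp\subset\R^D$. For $u\in\Sp$ and $0<v\le1$, set
\[
\Cp(u,v)=\{x\in\Sp:\ip xu\ge\sqrt{1-v}\},\qquad G(v)=\sigma(\Cp(u,v)).
\]
The following facts are standard.

\begin{lemma}\label{lem:cap}
The ratio $G(v)/v^p$ is nondecreasing in $v$ and, for an absolute constant $c>0$,
\[
\frac c{\sqrt{1+p(1-v)}}\le\frac{G(v)}{v^p}\le\frac12 .
\]
A uniform point of $\Cp(u,v)$ can be written as $\sqrt{1-v'}\,u+\sqrt{v'}\,\Theta$, where $\Theta$ is uniform on the unit sphere of $u^\perp$ and independent of $v'\in[0,v]$, and $\E[1-v'/v]\le1/(p+1)$.
\end{lemma}

\begin{proof}
Under $\sigma$, the variable $\ip xu$ has density $c_D(1-s^2)^{p-1}$, with $c_D\ge c\sqrt p$. The substitution $1-s^2=vr$ gives
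\[
\frac{G(v)}{v^p}=\frac{c_D}{2p}\int_0^1\frac{p\,r^{p-1}}{\sqrt{1-vr}}\,dr .
\]
This increases with $v$ and equals $1/2$ at $v=1$. By Jensen's inequality, the integral is at least $(1-vp/(p+1))^{-1/2}\ge(1-v+1/p)^{-1/2}$. The representation follows from invariance under rotations fixing $u$. Finally, $\Prob[v'\le rv]=G(rv)/G(v)\le r^p$, and integration over $r\in(0,1)$ gives the last bound.
\end{proof}

\section{Auxiliary results}

We use the following case of the rearrangement inequality of Baernstein and Taylor \cite{bt}.

\begin{proposition}\label{prop:bt}
Let $K:[-1,1]\to\R$ be bounded and nondecreasing, and let $E,F\subset\Sp$ be Borel sets. Let $E^*,F^*$ be spherical caps with a common center such that $\sigma(E^*)=\sigma(E)$ and $\sigma(F^*)=\sigma(F)$. Then
\[
\iint_{E\times F}K(\ip xy)\,d\sigma(x)\,d\sigma(y)\le\iint_{E^*\times F^*}K(\ip xy)\,d\sigma(x)\,d\sigma(y).
\]
\end{proposition}

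The next bounds are proved in \cite[Appendices A.3 and A.4]{cdr}. We state them for binary trees, with cell diameters replaced by the diameter of $\X$. They use no assumption relating $\rho$ to the tree.

\begin{proposition}\label{prop:cdr}
There are absolute constants $C,c>0$ such that, for every node $I$ of a fixed binary partition tree of $\X$, every $\rho$, and every $\zeta>0$, the empirical quantities based on $n$ independent samples satisfy
\[
\Prob\big[|\wh\gamma_I-\gamma_I|>\zeta\big]+\Prob\big[\sqrt{\rho(I)}\,\norm{\wh c_I-c_I}>\zeta\big]\le Ce^{-cn\zeta^2}.
\]
\end{proposition}

\end{document}
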